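# HOW MANY VIEWS DOES IT TAKE TO TELL SPARSE ATTENTION WHAT TO KEEP?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit of sparse attention should keep every selection rule with the best worst-source risk and discard every rule that is worse by more than a tolerance. The existing bounds for adaptive masking cover one source and differ by logarithmic factors. We determine the minimax number of views up to universal constants for every gap profile with entries at most $1/4$. The formula allows any numbers of sources, predictors, and tied selectors. It shows that the number of sources and the logarithm of the predictor class size multiply for deterministic predictors and add for randomized predictors. One procedure attains the formula without knowing the gaps, apart from an iterated-logarithm term that vanishes when two selectors are within tolerance of optimal. The recent gap-entropy theorems correspond to one source, one predictor, and a unique optimum. We also determine the optimal number of documents when all selectors can be evaluated on each document.

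## 1 INTRODUCTION

An archive contains contracts from many law firms. An auditor compares rules that decide which clauses a language model may read. To discard a rule, the auditor can exhibit one mixture of firms on which it fails with every predictor. To accept a rule, the auditor must exclude a failure at any firm. These decisions need different amounts of evidence, but a uniform confidence bound charges the same amount for both.

Anonymous (2026) formalized this audit with $G$ selectors, $H$ predictors, and $K$ sources. For one source, their Theorem 11 recovers the optimal selectors at tolerance $\tau$ with a number of views of order
$$
\sum_g \frac{\log[GH\log(4/d_g)/\delta]}{d_g^2},\qquad d_g=\max\{\Delta_g,\tau\},\tag{1}
$$
where $\Delta_g$ is the excess risk of selector $g$. Their lower bound has order $\sum_{\Delta_g>0}\Delta_g^{-2}\log(1/\delta)$. For several sources, they sample every source equally.

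The case $K=H=1$ with a unique optimum is best-arm identification. Aronow et al. (2026) and Yao et al. (2026) recently determined its complexity in terms of gap entropy. Their theorems compare means. A selector's value is instead the value of a game between predictors and sources, and a single view does not estimate it without bias. We solve this larger problem.

1. **One formula gives the view complexity (Section 3).** The upper and lower bounds agree up to universal constants. The one-source case closes the logarithmic gap in (1).
2. **Rejection is cheaper than acceptance (Sections 4 and 5).** With randomized predictors, the cost of confidence in a rejection does not grow with $K$. For both predictor classes, the gap-entropy term carries no factor of $K$ or $H$.
3. **Shared documents have their own optimal rate (Section 6).** Adaptive source selection improves the finite-class bound that follows from Theorem 7 of Anonymous (2026). We prove a matching lower bound.

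## 2 Problem Setup

There are $K\ge1$ sources, $G\ge2$ selectors, and $H\ge1$ predictors. A *view* of selector $g$ on source $e$ uses a fresh document and reveals the losses of all predictors. This vector has an arbitrary unknown law on $[0,1]^H$ with means $R_e(g,h)$. An *instance* specifies these laws.

The deterministic and randomized values are
$$
V_{\rm det}(g)=\min_h\max_e R_e(g,h),\qquad
V_{\rm rand}(g)=\min_p\max_e\sum_h p_hR_e(g,h),
$$
where $p$ ranges over probability vectors. Write $V$ for either value. Put $V^*=\min_gV(g)$, $\Delta_g=V(g)-V^*$, $\mathcal G_\star(\tau)=\{g:\Delta_g\le\tau\}$, and $\mathcal G_\star=\mathcal G_\star(0)$. Fix $0<\delta\le1/10$ and $0\le\tau\le1$.

**Definition 1 (Correct audit).** A procedure chooses views adaptively and returns a set $\widehat{\mathcal G}$ after $T\le\infty$ views. It is *$\delta$-correct* if, on every instance, the probability that it stops and violates
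$$
\mathcal G_\star\subseteq\widehat{\mathcal G}\subseteq\mathcal G_\star(\tau)
$$
is at most $\delta$.

**Definition 2 (Profile and view complexity).** Sort the gaps as $0=\Delta_{(1)}\le\dots\le\Delta_{(G)}$. The *profile* of the instance is $(\max\{\Delta_{(i)},\tau\})_{i=2}^G$. Let $d=(d_2,\dots,d_G)$ be nondecreasing, with positive entries in $[\tau,1]$. An instance is *$d$-separated* if its profile is at least $d$ in every coordinate. Define
$$
\mathcal T(d)=\inf_{\delta\text{-correct procedures}}\ \sup_{d\text{-separated instances}}\mathbb ET .
$$

A procedure in this infimum may depend on $d$, but it must be correct on all instances. Three summaries of $d$ are
$$
W=\sum_{i=2}^Gd_i^{-2},\qquad a=d_2,\qquad m=1+|\{i:d_i=\tau\}|.
$$
A $d$-separated instance has at most $m$ selectors in $\mathcal G_\star(\tau)$. Say that $d_i$ has *scale* $j$ if $2^{-j-1}<d_i\le2^{-j}$, and let $\alpha_j$ be the fraction of $W$ contributed by scale $j$. The gap entropy of Chen & Li (2016) is $\mathrm{Ent}=\sum_j\alpha_j\log(1/\alpha_j)$.

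The predictor class enters through two coefficients,
$$
(A,B)=\begin{cases}(K+\log H,\ 1)&\text{for }V_{\rm rand},\\ (K(1+\log H),\ \min\{K,H\})&\text{for }V_{\rm det}.\end{cases}
$$
In both cases $1\le B\le K\le A$. Logarithms are natural. The constants $c,C>0$ are universal and may change between occurrences. The symbol $\asymp$ denotes equality up to such constants.

## 3 How Many Views an Audit Needs

Define
$$
\Phi(d)=W\Big(A+B\log\frac m\delta+\mathrm{Ent}\Big)+\frac{Km}{a^2}\log\frac m\delta .
$$

**Theorem 3 (Optimal view complexity).** *For both predictor classes and every $d$ with $d_G\le1/4$,*
$$
c\,\Phi(d)\le\mathcal T(d)\le C\,\Phi(d).
$$
*If $B=1$ or $m=1$, the lower bound already holds on instances whose profile equals $d$.*

The last sentence covers all randomized classes and all one-source problems. The term $WA$ pays for finding where each selector fails. The term $WB\log(m/\delta)$ pays for confirming those failures, and $W\,\mathrm{Ent}$ pays for not knowing their scales. The final term certifies the retained selectors on every source.

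The upper bound needs at most a guess of the smallest gap.

**Theorem 4 (One procedure for all profiles).** *For each $\sigma\in(0,1]$ there is a $\delta$-correct procedure, not depending on $d$, such that for every $d$ and every $d$-separated instance,*
$$
\mathbb ET\le C\Big[\Phi(d)+\frac K{a^2}\log\big(1+|\log(a/\sigma)|\big)\Big].
$$

Taking $\sigma=a$ gives the upper bound in Theorem 3. If $\tau>0$, the choice $\sigma=\tau$ is simultaneously optimal for all profiles in Theorem 3 with $m\ge2$. The choice $\tau=0$, $\sigma=1$ identifies a unique optimum exactly, with an iterated-logarithm cost for the unknown gap. Some cost of this kind is unavoidable (Farrell, 1964). We do not claim that its factor $K$ is optimal.

**Corollary 5 (Adaptive masking in one source).** *For $K=1$ and $d_G\le1/4$,*
$$
\mathcal T(d)\asymp W\big(\log(Hm/\delta)+\mathrm{Ent}\big).
$$
*For $K=1$ and $\sigma=\tau>0$, the bound in Theorem 4 is at most a constant times (1).*

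Thus $\log H$ in (1) is necessary, $\log G$ can be replaced by $\log m$, and the iterated logarithms can be replaced by the entropy.

Table 1 compares several-source bounds. If $G=K=n$ and both $\log H$ and $\log(1/\delta)$ have order $n$, its first three rows have order $n^3$. Its last row has order $n^2$.

*Table 1: Views in units of $\Delta^{-2}$, for a unique optimum and all other gaps equal to a known $\Delta>\tau$.*

| Method | Predictors | Views |
|---|---|---|
| Equal sampling (Anonymous, 2026) | either | $GK\log(KGH/\delta)$ |
| Haghtalab et al. (2022), run for each selector | randomized | $G[\log H+K\log(KG/\delta)]$ |
| Theorem 3, optimal | deterministic | $G[K\log(2H)+\min\{K,H\}\log(1/\delta)]+K\log(1/\delta)$ |
| Theorem 3, optimal | randomized | $G[K+\log(H/\delta)]+K\log(1/\delta)$ |

## 4 How Rejection Becomes Cheaper Than Acceptance

An overestimate can discard a good selector, and an underestimate can retain a bad one. The next result prices these errors separately. Write $\varepsilon_r=2^{-r}$.

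**Proposition 6 (Asymmetric value estimates).** *For integer $r\ge0$, $x,y\ge1$, and $0<\pi\le1$, there is an estimator $X=\mathrm{Est}(g,r,x,y,\pi)$ that uses at most*
$$
C4^r\big(A+Bx+Ky+\log(1/\pi)\big)
$$
*views and satisfies*
$$
\Pr(X<V(g)-\varepsilon_r)\le \mathrm e^{-y},\qquad
\Pr(X>V(g)+\varepsilon_r)\le\frac{\mathrm e^{-x}}2\Big(\pi+\kappa_{g,r}\frac{\pi^{1/B}}{B^2}\Big).
$$
*The numbers $\kappa_{g,r}\ge0$ depend only on the instance, and $\sum_{r\ge0}\kappa_{g,r}\le1$.*

For randomized predictors, the estimate is the average payoff of two learning players. Each player only has to compete with one fixed equilibrium strategy, so no union bound over sources is needed. For deterministic predictors, a given wrong predictor is a serious competitor only near one scale. The weights $\kappa_{g,r}$ record this fact and keep the factor $B$ off the entropy term.

The audit uses these estimates in an elimination procedure with doubling budgets. It makes two passes. With high probability the first keeps at least half of the optimal selectors. Its output size then tells the second how much confidence is needed to keep all of them.

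## 5 Why Every Term Is Needed

The product $K\log H$ arises when each predictor fails on its own unknown source. A rejection must exclude the possibility that one predictor never fails.

**Proposition 7 (A missing revealing source).** *There are $K'\ge1$ sources and $J\ge1$ columns. Under $P$, each column $j$ has an independent uniform source $e(j)$. A sample from source $e$ returns independent bits with means $1/2+\gamma\mathbf 1\{e=e(j)\}$, where $0<\gamma\le1/4$. Under $Q$, one uniformly chosen column instead has mean $1/2$ on all sources. Suppose an adaptive test accepts with probability at least $0.9$ under $P$ and at most $0.1$ under $Q$. Then its expected sample count under $P$ is at least $cK'\gamma^{-2}\log(2J)$.*

The proof truncates a family of orthogonal likelihood-ratio martingales. The remaining terms of $\Phi$ follow from changes of measure that hide a failure in an optimal selector or make a rejected selector optimal.

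## 6 How Selectors Share Documents

Now let each document come from an adaptively chosen source and reveal the losses of all $GH$ pairs. Let $\mathcal N$ be the smallest worst-case expected document count of a $\delta$-correct procedure.

**Theorem 8 (Optimal document complexity).** *For $0<\tau\le1/4$,*
$$
\mathcal N_{\rm det}\asymp\frac{K\log(GH/\delta)}{\tau^2},\qquad
\mathcal N_{\rm rand}\asymp\frac{K\log(G/\delta)+\min\{G,K\}\log H}{\tau^2}.
$$
*The upper bounds hold with fixed document budgets. They give $\max_g|\widehat V(g)-V(g)|\le\tau/4$ with probability at least $1-\delta$.*

The equal-sampling bound of Anonymous (2026) has order $K\tau^{-2}\log(KGH/\delta)$. Adaptive sampling always removes its $K\log K$ term. With randomized predictors, it also replaces $K\log H$ by $\min\{G,K\}\log H$.

## 7 Related Work

**Gap entropy.** Chen & Li (2016) proposed the entropy formula. Chen et al. (2017a) proved it in part, using growing budgets and errors proportional to sampling weights. Aronow et al. (2026) and Yao et al. (2026) completed the proof for Gaussian arms, and we claim nothing new for the corresponding special case. Our screening analysis uses their separation of hard and easy arms and their bounds on joint eliminations. Reusing a reference within a scale and penalizing small active sets appear in Yao et al. Step 4 of our lower bound is the argument of both papers, written for Bernoulli losses.

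**Set identification and games.** Related confidence costs for retaining many arms appear in top-$k$ selection (Chen et al., 2017b; Simchowitz et al., 2017). Maximin action identification samples one leaf of a game tree at a time (Garivier et al., 2016). Our views reveal a dependent vector of losses, and our values may involve mixed strategies. The tournament in Lemma 11 follows Feige et al. (1994) and Even-Dar et al. (2006). The interleaving argument is from Chen & Li (2015).

**Learning from several sources.** Haghtalab et al. (2022) use no-regret play to learn an $\varepsilon$-optimal randomized predictor from $O(\varepsilon^{-2}[\log H+K\log(K/\delta)])$ samples. Soma et al. (2022) use a Tsallis regularizer for the source player. Zhang et al. (2023) explain why a fixed-comparator analysis of that regularizer does not remove $\log K$ from the learning guarantee. We use the fact that fixed comparators suffice for estimating the value. Our source player also uses side observations (Seldin et al., 2014) and a tuned Tsallis exponent (Eldowa et al., 2023).

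## 8 Conclusion

The minimax view and document costs of recovering the optimal selector set are now determined up to universal constants for finite classes. Two refinements remain open. One is the best coefficient of the adaptation term in Theorem 4. The other is whether exact profiles suffice for the lower bound when both $B>1$ and $m>1$. All guarantees concern prediction risk on independent documents.

## REFERENCES

Anonymous. Can accurate prediction tell sparse attention what to keep in LLMs? Submitted to ICLR 2027, 2026.

P. M. Aronow, N. Kallus, and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

L. Chen and J. Li. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. In *COLT*, 2016.

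L. Chen, J. Li, and M. Qiao. Towards instance optimal bounds for best arm identification. In *COLT*, 2017a.

L. Chen, J. Li, and M. Qiao. Nearly instance optimal sample complexity bounds for top-k arm selection. In *AISTATS*, 2017b.

K. Eldowa, E. Esposito, T. Cesari, and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. In *NeurIPS*, 2023.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 35, 1964.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 23, 1994.

D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.

A. Garivier, E. Kaufmann, and W. Koolen. Maximin action identification: A new bandit framework for games. In *COLT*, 2016.

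N. Haghtalab, M. I. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. arXiv:2210.12529, 2022.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. In *ICML*, 2014.

M. Simchowitz, K. Jamieson, and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. In *COLT*, 2017.

T. Soma, K. Gatmiry, S. Gupta, and S. Jegelka. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.

J. Yao, J. Zhao, and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

L. Zhang et al. Stochastic approximation approaches to group distributionally robust optimization and beyond. arXiv:2302.09267, 2023.

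## A Standard Tools

Besides the Hoeffding, Azuma, and Pinsker inequalities, we use four published results.

**Median elimination** (Even-Dar et al., 2006). Given $n$ laws on $[0,1]$ and $\gamma\le1/2$, at most $Cn\varepsilon^{-2}\log(1/\gamma)$ samples suffice to find one whose mean is within $\varepsilon$ of the largest, with probability at least $1-\gamma$.

**Exponential weights** (Cesa-Bianchi & Lugosi, 2006). On every sequence of $n$ loss vectors in $[0,1]^H$, its regret is at most $\sqrt{(n/2)\log H}$.

**Martingale Bernstein inequality** (Freedman, 1975). A centered martingale with increments at most $b$ and predictable variance at most $v$ exceeds $z>0$ with probability at most $\exp[-z^2/(2v+2bz/3)]$.

**Change of measure** (Kaufmann et al., 2016). Let $N_{e,g}$ count the views of $g$ on $e$. For instances $P,Q$ with $\mathbb E_PT<\infty$ and an event $E\subseteq\{T<\infty\}$ determined at stopping,
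$$
\sum_{e,g}\mathbb E_PN_{e,g}\,\mathrm{KL}(P_{e,g}\|Q_{e,g})\ge\mathrm{kl}(P(E),Q(E))\ge P(E)\log\frac1{Q(E)}-\log2.\tag{2}
$$
Stopping under $Q$ is not needed, since one can apply the inequality at a finite horizon and take a limit. By joint convexity of $\mathrm{kl}$, we may average (2) over a random pair of instances.

## B Complete Proofs

Every subroutine call uses fresh samples.

### B.1 Proofs for Section 4

**Lemma 9 (Worst sources for many columns).** *Suppose a sample from source $e$ reveals $J$ variables in $[0,1]$ with means $\mu_{e,j}$. Let $0<\varepsilon\le1$ and $y\ge1$. With at most $CK\varepsilon^{-2}(y+\log J)$ samples, one can find sources $e(j)$ such that, with probability at least $1-\mathrm e^{-y}$, every $j$ satisfies $\mu_{e(j),j}\ge\max_e\mu_{e,j}-\varepsilon$.*

*Proof.* Put $\gamma=\mathrm e^{-y}/(3J)$ and sample each source $\lceil8\varepsilon^{-2}\log(2J/\gamma)\rceil$ times. Call an empirical mean inaccurate if its error exceeds $\varepsilon/4$. Each is inaccurate with probability at most $\gamma/J$. For each column, list the $\lceil K/J\rceil$ sources with the largest empirical means.

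Fix a column and a maximizing source. By Markov's inequality, outside an event of probability $2\gamma$, that source is accurate and fewer than $\lceil K/J\rceil$ sources are inaccurate. The list then contains either the maximizer or an accurate source with at least its empirical mean. It therefore contains a source within $\varepsilon/2$ of the maximum.

If $J\ge K$, the lists are singletons and we are done. Otherwise their total length is at most $2K$. Run median elimination on each list with accuracy $\varepsilon/2$ and error $\gamma$. The total error is at most $3J\gamma$. □

**Lemma 10 (Randomized values).** *Suppose each sample reveals the loss vectors of $s$ given selectors, where $1\le s\le K$. For $0<\varepsilon\le1$ and $x,y\ge1$, at most*
$$
C\varepsilon^{-2}\big[s(\log H+x)+K(y+\log s)\big]
$$
*samples give estimates such that each of these selectors satisfies $\Pr(X_g>V_{\rm rand}(g)+\varepsilon)\le\mathrm e^{-x}$ and $\Pr(X_g<V_{\rm rand}(g)-\varepsilon)\le\mathrm e^{-y}$.*

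*Proof.* Set $\rho=s/K$, $\xi=\varepsilon/5$, $\beta=1/(2+\log s)$, $\eta=\xi\rho^{1-\beta}/2$, and
$$
n=\big\lceil C\varepsilon^{-2}\big(\log H+x+(y+\log s)/\rho\big)\big\rceil .
$$
At step $t\le n$, each selector has its own predictor mixture $p_t$ and source mixture $q_t$. It draws a private sample from a source chosen according to $q_t$. We also draw one common sample from each source in a uniform $s$-subset. The total is $2sn$ samples.

Fix a selector with value $V$ and saddle point $(p^*,\lambda)$. Let $L_t$ be its private loss vector. Update $p_t$ by exponential weights on these vectors, and output $X=n^{-1}\sum_t\langle p_t,L_t\rangle$. Then
$$
X\le n^{-1}\sum_t\langle p^*,L_t\rangle+\varepsilon/2.
$$
Each summand has conditional mean at most $V$, so Azuma's inequality gives the upper tail.

For the lower tail, put $\ell_{t,e}=1-\langle p_t,R_e(g,\cdot)\rangle$. The saddle property gives $\langle\lambda,\ell_t\rangle\le1-V$. Define $\hat\ell_{t,e}$ by summing $1-\langle p_t,L\rangle$ over this selector's private and common samples $L$ from source $e$ at step $t$, and dividing by $q_{t,e}+\rho$. This estimate is conditionally unbiased for $\ell_{t,e}$, and
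$$
0\le\hat\ell_{t,e}\le\frac2{q_{t,e}+\rho}\le2q_{t,e}^{-\beta}\rho^{\beta-1}.\tag{3}
$$

Let $D$ be the Bregman divergence of $\psi(q)=-\sum_eq_e^{1-\beta}/[\beta(1-\beta)]$. Start with uniform $q_1$, so that $D(\lambda,q_1)\le2K^\beta/\beta$. Define $\tilde q$ by $\nabla\psi(\tilde q)=\nabla\psi(q_t)-\eta\hat\ell_t$, and let $q_{t+1}$ be its Bregman projection onto the simplex. Explicitly,
$$
\tilde q_e=q_{t,e}\big(1+\beta\eta\hat\ell_{t,e}q_{t,e}^\beta\big)^{-1/\beta}\ge q_{t,e}-\eta\hat\ell_{t,e}q_{t,e}^{1+\beta}.
$$
With (3), this gives
$$
D(q_t,\tilde q)\le D(q_t,\tilde q)+D(\tilde q,q_t)=\eta\langle q_t-\tilde q,\hat\ell_t\rangle\le\eta\xi\langle q_t,\hat\ell_t\rangle .
$$
The three-point identity and the projection inequality give
$$
\eta\langle q_t-\lambda,\hat\ell_t\rangle\le D(\lambda,q_t)-D(\lambda,q_{t+1})+D(q_t,\tilde q).
$$
Summing and using $s^\beta\le\mathrm e$, we obtain
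$$
(1-\xi)\sum_t\langle q_t,\hat\ell_t\rangle-\sum_t\langle\lambda,\hat\ell_t\rangle\le\frac{2K^\beta}{\beta\eta}=\frac{4s^\beta}{\beta\rho\xi}\le n\xi.\tag{4}
$$

The variables $\langle q_t,\hat\ell_t\rangle$, $\langle\lambda,\hat\ell_t\rangle$, and $1-\langle p_t,L_t\rangle$ lie in $[0,2/\rho]$ and have conditional means at most one. Their conditional variances are thus at most $2/\rho$. By Freedman's inequality, all three averages are within $\xi$ of their averaged conditional means, except with probability $6\exp(-c\rho n\xi^2)\le\mathrm e^{-y}$.

Put $\mu=n^{-1}\sum_t\langle q_t,\ell_t\rangle\le1$. On that event, (4) gives $\mu-2\xi\le1-V+2\xi$. Hence $X\ge1-\mu-\xi\ge V-5\xi$. □

**Proof of Proposition 6.** Write $\varepsilon=\varepsilon_r$. For randomized predictors, apply Lemma 10 with $s=1$ and with $x+\log(2/\pi)$ in place of $x$. Take $\kappa_{g,r}=0$.

For deterministic predictors, put $z=x+B^{-1}\log(1/\pi)+\log(4KHB^2)$ and use three steps.

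1. Apply Lemma 9 to the $H$ predictors with accuracy $\varepsilon/2$ and parameter $y+1$. It returns sources $e(h)$, of which at most $B$ are distinct.
2. Sample each of these sources $n_2=\lceil8\varepsilon^{-2}(z+1)\rceil$ times. Let $\hat h$ minimize the empirical risk of $h$ on $e(h)$.
3. Output the empirical risk of $\hat h$ on $\lceil2\varepsilon^{-2}(x+y+\log(2/\pi))\rceil$ new samples from $e(\hat h)$.

The cost is as stated because
$$
B\log(4KHB^2)\le B\log(K/B)+B\log(4H^4)\le CA.
$$
In step 3, each one-sided deviation of $\varepsilon/2$ has probability at most $\pi\mathrm e^{-x-y}/2$. If step 1 succeeds, then $R_{e(\hat h)}(g,\hat h)\ge V(g)-\varepsilon/2$. This proves the lower tail.

For the upper tail, let $h^*$ attain $V(g)$. Its risk on $e(h^*)$ is at most $V(g)$, whatever step 1 returns. Put $v_{e,h}=2^{r+1}(R_e(g,h)-V(g))$. If $v_{e,h}>1$, selecting the pair $(e,h)$ requires one of two empirical risks to deviate by at least $\varepsilon v_{e,h}/4$. This has probability at most
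$$
2\exp(-n_2\varepsilon^2v_{e,h}^2/8)\le2\mathrm e^{-z}\exp(-v_{e,h}^2).
$$
Define
$$
\kappa_{g,r}=\frac1{KH}\sum_{(e,h):\,v_{e,h}>1}\exp(-v_{e,h}^2).
$$
Each $v_{e,h}$ doubles when $r$ increases by one, so $\sum_r\kappa_{g,r}\le\sum_{i\ge0}\exp(-4^i)<1$. The selected pair has risk above $V(g)+\varepsilon/2$ with probability at most $\mathrm e^{-x}\kappa_{g,r}\pi^{1/B}/(2B^2)$. Adding the error of step 3 proves the upper tail. □

**Lemma 11 (Reference value).** *For a nonempty selector set $S$ and $y\ge1$, a routine $u=\mathrm{Ref}(S,r,y)$ uses at most $C4^r(A|S|+Ky)$ views and satisfies*
$$
\Pr(u<V^*)\le\mathrm e^{-y},\qquad\Pr\big(u>\min\nolimits_SV+3\varepsilon_r\big)\le10^{-3}.
$$

*Proof.* Run a knockout tournament on $S$, allowing one bye per stage. At stage $j\ge1$, the selector with the smaller value of $\mathrm{Est}(g,r+4+\lceil j/3\rceil,j+10,j+10,1)$ wins each pair. At most $2^{2-j}|S|$ selectors take part, so the cost is at most $C4^rA|S|\sum_jj2^{-j}4^{j/3}\le C4^rA|S|$.

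At stage $j$, the smallest remaining value rises by at most $2\varepsilon_{r+4+\lceil j/3\rceil}$, except with probability $2\mathrm e^{-j-10}$. These increments sum to $3\varepsilon_r/8$. For the winner $g$, return $u=\mathrm{Est}(g,r,10,y,1)+\varepsilon_r$. Proposition 6 and a union bound give both claims. □

### B.2 Proof of Theorem 4

#### B.2.1 Screening

Fix $x\ge10$ and put $\theta=\mathrm e^{-x}$. Let $\bar r$ be the least integer with $\varepsilon_{\bar r}\le\tau/8$, with $\bar r=\infty$ if $\tau=0$. Write $\log_+=\max\{0,\log\}$.

Screening makes attempts $t=0,1,\dots$ until one returns a set. Attempt $t$ uses
$$
U=2^t,\qquad b=8\log\big(2+|t-\log_2\sigma^{-2}|\big).
$$
It starts with all selectors in $S_0$. Round $r=0,1,\dots$ has four steps.

1. If $|S_r|\le1$, return $S_r$.
2. Put $w_r=4^r|S_r|$ and compute the charge
$$
c_r=w_r\big(A+Bx+\log_+(U/w_r)\big)+K4^r\big(x+b+\log_+(U/4^r)\big).
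$$
Abort the attempt if $c_0+\dots+c_r>AU$.
3. If $r=\bar r$, return $S_r$.
4. Otherwise *execute* the round. Compute $u_r=\mathrm{Ref}(S_r,r,x+b+\log(U/4^r))$. In sweep $i=1,2,\dots$, remove each active $g$ with
$$
\mathrm{Est}\big(g,r,x+i+b/|S_r|,10,w_r/U\big)>u_r+2\varepsilon_r .
$$
End the round after the first sweep that leaves at most one selector or more than half of those it tested. The remaining set is $S_{r+1}$.

The rounds that pass step 2 satisfy $\sum w_r\le U$. Sweep $i$ tests at most $2^{1-i}|S_r|$ selectors. An executed round therefore uses at most $Cc_r$ views, and an attempt uses at most $CAU$.

Fix an optimal selector $g^*$. In an executed round, call $g$ *distant* if $\Delta_g>8\varepsilon_r$. Two facts hold conditionally on the earlier rounds.

**(S1)** If $S_r$ contains a selector with gap at most $\varepsilon_r$, then each distant selector survives the round with probability at most $1/16$.

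**(S2)** If $S_r$ consists of $g^*$ and distant selectors, then $|S_{r+1}|\ge2$ with probability at most $1/16$.

In both cases, $u_r\le V^*+4\varepsilon_r$ except with probability $10^{-3}$. Given such a reference, distant selectors survive a sweep independently, each with probability at most $\mathrm e^{-10}$. This proves (S1). The event in (S2) requires a sweep on some $n\ge2$ selectors to keep at least $\lfloor n/2\rfloor\ge n/3$ distant ones. Each size $n$ occurs at most once, and $\sum_{n\ge2}2^n\mathrm e^{-10n/3}<0.01$. This proves (S2).

**Lemma 12 (Screening keeps a given optimum).** *Screening returns a set that omits $g^*$ with probability at most $C\theta$.*

*Proof.* Define every attempt on its own samples and sum the error probabilities over $t$. For the analysis, cut an attempt off when a reference falls below $V^*$. This has probability at most $\theta\mathrm e^{-b}$, because executed rounds satisfy $\sum4^r\le U$. These probabilities sum to at most $C\theta$.

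Call $g$ *lost* if it is removed, before any cutoff, in a round with $\Delta_g\le\varepsilon_r$. Its *hazard* in a sweep is the conditional probability of being lost in that sweep. Put
$$
f(s)=\tfrac12\big(s+s^{1/B}/B^2\big).
$$
By Proposition 6, the hazards of $g$ over any executed rounds with total weight $sU$ sum to at most $\theta f(s)\le\theta$ on every path.

Let $M_g$ be the indicator that $g$ has been lost, minus its accumulated hazard. These martingales have conditionally independent increments across selectors. For every fixed set $F'$, the product $\prod_{g\in F'}(\theta+M_g)$ is thus a nonnegative martingale. It is at least one when all of $F'$ is lost, so
$$
\Pr(\text{all of }F'\text{ is lost})\le\theta^{|F'|}.\tag{5}
$$

Let $r_g=\sup\{r\le\bar r:\Delta_g\le\varepsilon_r\}$ and $\omega_g=4^{r_g}$, possibly infinite. Define
$$
F=\{g^*\}\cup\{g:\omega_g>U\},\qquad k=|F|,\qquad\Omega=\sum_{g\notin F}\omega_g .
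$$
The sets $F$ are nested as $U$ varies, so $k$ determines $\Omega$. Every member of $F$ has gap at most $\varepsilon_r$ in every executed round. If $k\ge2$, then $4^{\bar r}>U$, and the attempt can return only in step 1. A return without $g^*$ therefore loses at least $\max\{1,k-1\}$ members of $F$.

Call a round *crowded* if $|S_r|\ge2k$. Suppose first that the attempt returns without $g^*$ and loses no member of $F$ in a crowded round. Then $k\ge2$. In uncrowded rounds, each selector has total hazard at most $\theta\mathrm e^{-b/(2k)}$. The argument for (5) bounds the probability of this case by
$$
k\big(\theta\mathrm e^{-b/(2k)}\big)^{k-1}\le2\theta\mathrm e^{-b/4}.
$$
By the definition of $b$, the sum over $t$ is at most $C\theta$.

Let $E_t$ be the remaining event, in which the attempt returns without $g^*$ and loses a member of $F$ in a crowded round. We bound it in three ways. First, (5) gives
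$$
\Pr(E_t)\le k\theta^{\max\{1,k-1\}}.\tag{6}
$$

Second, let $sU$ be the total weight of the executed crowded rounds in which $S_r$ meets $F$. In those rounds $|S_r|\le2|S_r\setminus F|$. By (S1), a selector $g\notin F$ belongs to such a round $r$ with probability at most $16^{-(r-r_g-4)_+}$. Hence $\mathbb Es\le C\Omega/U$. Concavity of $f$ gives
$$
\Pr(E_t)\le k\theta f\big(\min\{1,C\Omega/U\}\big).\tag{7}
$$

Third, suppose $\Omega\ge4U$. In a returning attempt, a selector $g\notin F$ that is not lost either contributes $\omega_g$ to an accepted weight $w_{r_g}$ or is the sole returned selector. Such selectors have total weight at most $2U$. The lost weight is thus at least $\Omega/2$, which forces $\sum_{g\notin F}\omega_gM_g\ge\Omega/4$. This centered sum has variance at most $\theta\sum_{g\notin F}\omega_g^2\le\theta U\Omega$. Chebyshev's inequality gives
$$
\Pr(E_t)\le16\theta U/\Omega.\tag{8}
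$$

Fix $k$. If $\Omega=0$, then (7) vanishes. Otherwise take the geometric mean of (6) with (7) when $\Omega<4U$, and with (8) when $\Omega\ge4U$. The budgets are powers of two, and
$$
\sum_{j\ge0}\sqrt{f(2^{-j})}\le\sum_{j\ge0}\big(2^{-j/2}+B^{-1}2^{-j/(2B)}\big)\le7.
$$
The attempts with this value of $k$ therefore contribute at most $Ck\theta^{1+(k-2)_+/2}$. The sum over $k$ is at most $C\theta$. □

Now suppose the instance is $d$-separated. Put $\Lambda=\log(1+|\log(a/\sigma)|)$ and
$$
\Psi=W(A+Bx+\mathrm{Ent})+Ka^{-2}(x+\Lambda).
$$

**Lemma 13 (Cost of screening).** *With probability at least $0.99$, screening returns a set $S$ within $C\Psi$ views, and either $|S|\le1$ or*
$$
4^{\bar r}\big(|S|(A+Bx)+Kx\big)\le C\Psi.\tag{9}
$$

*Proof.* Let $M\ge3$ be a constant chosen below. Consider the attempt with $M\Psi/A\le U<2M\Psi/A$. It has $U\ge MW\ge Ma^{-2}$. Call a round *live* if it reaches step 2 with $g^*\in S_r$.

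List the other selectors as $g_2,\dots,g_G$ by increasing gap, and let $j_i$ be the scale of $d_i$. Either $\Delta_{g_i}\ge d_i>8\varepsilon_{j_i+4}$, or $d_i=\tau$ and $\bar r\le j_i+4$. Facts (S1) and (S2) give
$$
\Pr(r\text{ live},\ g_i\in S_r)\le16^{-(r-j_i-4)_+},\qquad\Pr(r\text{ live})\le16^{-(r-j_2-4)_+}.\tag{10}
$$
A live round has $|S_r|\le2|S_r\setminus\{g^*\}|$. Therefore
$$
\mathbb E\big[w_r\mathbf 1\{r\text{ live}\}\big]\le CW\sum_j\alpha_j4^{-|r-j|}.
$$
Set $q_r=\frac13\sum_j\alpha_j2^{-|r-j|}$. Then $\sum_rq_r\le1$, and $\log(1/q_r)\le\log(3/\alpha_j)+|r-j|$ whenever $\alpha_j>0$. Also
$$
w\log_+(U/w)\le w\log(M/q_r)+q_rU/M .
$$
The first parts of the live charges thus have expected sum at most $CW(A+Bx+\mathrm{Ent}+\log M)+U/M$.

By (10), their second parts have expected sum at most $CKa^{-2}(x+b+\log(Ua^2))$. We have $b\le C(\Lambda+\log(Ua^2))$. Since $Ua^2\ge M$, we also have $a^{-2}\log(Ua^2)\le U(\log M)/M$. The expected total live charge is therefore at most $CAU(\log M)/M$, with $C$ independent of $M$.

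The attempt removes $g^*$ with probability at most $2\theta$, by the cutoff bound and (5). If it aborts without removing $g^*$, its live charges exceed $AU$. For large $M$, Markov's inequality makes the abort probability at most $0.01$. Otherwise screening returns by this attempt, after at most $CAU\le C\Psi$ views. A returned set with at least two members has passed the charge test in round $\bar r$, which gives (9). □

#### B.2.2 Certifying the survivors

A *pass* with parameter $x$ first runs screening. If the returned set $S$ has at most one member, the pass outputs it. Otherwise $\tau>0$. Put $\varepsilon=\varepsilon_{\bar r}$, $N=|S|$, and $y_j=2^j(A+Bx)/K$. Let $J$ be the least positive integer with $y_J\ge x+\log N$.

Compute $u=\mathrm{Ref}(S,\bar r,x)$. At levels $j=1,\dots,J$, compute $X_{g,j}=\mathrm{Est}(g,\bar r,x+j,y_j,1)$ for each remaining $g$, and remove $g$ if $X_{g,j}>u+\varepsilon$. Output the survivors whose last estimates are within $2\varepsilon$ of the smallest last estimate among survivors.

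Suppose $g^*\in S$. Except with probability $3\theta$, the following all hold: $u\ge V^*$, every estimate of $g^*$ is at most $V^*+\varepsilon$, and every computed $X_{g,J}$ is at least $V(g)-\varepsilon$. Then $g^*$ is output, and every output selector has gap at most $4\varepsilon\le\tau$. With Lemma 12, this gives a universal $C_0\ge\mathrm e^{10}$ such that, for each fixed optimal $g^*$,
$$
\Pr\big(\text{the pass outputs a set that omits }g^*\text{ or is not contained in }\mathcal G_\star(\tau)\big)\le C_0\mathrm e^{-x}.\tag{11}
$$

Next suppose that $g^*\in S$, that (9) holds, and that $u\le V^*+3\varepsilon$. Level $j$ costs at most $C4^{\bar r}2^j(A+Bx)$ per selector. A selector with gap above $\tau\ge8\varepsilon$ survives that level with probability at most $\exp(-2^j)$. By (9), the reference and all such selectors have expected total cost at most $C\Psi$.

Let $m'\le m$ count the other selectors in $S$. Each costs at most $C4^{\bar r}(A+Bx+K(x+\log N))$, and $m'\log N\le m\log m+N$. If $m=1$, their cost is at most $C\Psi$ by (9). If $m\ge2$, then $a=\tau$ and $4^{\bar r}\le256a^{-2}$.

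Combine these bounds with Lemmas 11 to 13 and Markov's inequality. Whenever $C_0\mathrm e^{-x}\le0.01$, a pass stops with probability at least $0.95$ within
$$
C\big[\Psi+Kma^{-2}(x+\log m)\big]\tag{12}
$$
views.

#### B.2.3 Ties and expected cost

For $0<\eta\le0.01$, a *copy* runs one pass with $x=\log(C_0/\eta)$. If that pass outputs $n$ selectors, the copy runs a fresh pass on all selectors with parameter $x+\log\max\{1,n\}$ and returns its output.

Let $k=|\mathcal G_\star|$. By (11) and Markov's inequality, the first pass stops with $n<k/2$ with probability at most $2\eta$. Given $n\ge k/2$, a union bound over $\mathcal G_\star$ bounds the error of the second pass by $k\eta/n\le2\eta$. The copy thus errs with probability at most $4\eta$ on every instance.

On a $d$-separated instance, the first pass outputs more than $m$ selectors with probability at most $\eta$. By (12), the copy stops within $C(\Phi_\eta+Ka^{-2}\Lambda)$ views with probability at least $0.89>7/8$. Here $\Phi_\eta$ denotes $\Phi(d)$ with $\eta$ in place of $\delta$.

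Run independent copies $i=1,2,\dots$ with $\eta_i=2^{-i}\delta/10$. Give copy $i$ one view at each step that is an odd multiple of $2^{i-1}$, and return the first output. The error probability is at most $\sum_i4\eta_i<\delta$. Since $\Phi_{\eta_i}\le Ci\Phi(d)$, considering the first copy that meets its cost bound gives
$$
\mathbb ET\le C\big(\Phi(d)+Ka^{-2}\Lambda\big)\sum_{i\ge1}8^{1-i}2^i\,i .
$$
The series converges. □

### B.3 Proofs for Section 5

#### B.3.1 Proof of Proposition 7

We first show that an adaptive experiment with $n\le n_0=cK'\gamma^{-2}\log(2J)$ samples has $\mathrm{TV}(P,Q)\le1/2$. Include its internal randomness in the transcript.

Let $P_j$ be the transcript law when column $j$ has no revealing source, so that $Q=J^{-1}\sum_jP_j$. Let $P_{j,e}$ be $P$ conditioned on $e(j)=e$. Bernoulli laws with means in $[1/2,3/4]$ at distance at most $\gamma$ have divergence at most $6\gamma^2$. Convexity and the chain rule give
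$$
\mathrm{KL}(P_j\|P)\le\frac1{K'}\sum_e\mathrm{KL}(P_j\|P_{j,e})\le\frac{6n\gamma^2}{K'}\le D:=6c\log(2J).
$$

Under $P$, the likelihood factors over columns, so the posterior of $(e(j))_j$ is always a product. The bits in the next sample are therefore conditionally independent. The likelihood ratio $Z_j(t)=dP_j/dP$ after $t$ samples is a mean-one martingale. Given the past, its next multiplier depends only on bit $j$ and is at most two.

Stop $Z_j$ when it first reaches $\sqrt J$. Let $\widetilde Z_j$ be its stopped value at time $n$, and let $E_j$ be the event that it reaches this level. The variables $\widetilde Z_j$ are uncorrelated, have mean one, and are at most $2\sqrt J$. Also $P(E_j)\le J^{-1/2}$. Data processing and the last inequality in (2) give
$$
\mathbb E_P[\widetilde Z_j\mathbf 1_{E_j}]=P_j(E_j)\le\frac{2(D+\log2)}{\log J}\qquad(J\ge2).
$$
Since $Z_j(n)\ge\widetilde Z_j-\widetilde Z_j\mathbf 1_{E_j}$,
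$$
\mathrm{TV}(P,Q)=\mathbb E_P\Big(1-\frac1J\sum_jZ_j(n)\Big)_+\le\sqrt2\,J^{-1/4}+\frac{2(D+\log2)}{\log J}.
$$
For small $c$, this is at most $1/2$ once $J$ exceeds a universal $J_0$. For $J\le J_0$, Pinsker's inequality gives $\mathrm{TV}\le\sqrt{D/2}\le1/2$ after decreasing $c$.

Suppose a sequential test had expected count at most $n_0/4$ under $P$. It would accept within $n_0$ samples with probability at least $0.65$ under $P$ and at most $0.1$ under $Q$. This contradicts the total variation bound. □

#### B.3.2 Proof of Theorem 3, lower statement

Fix a $\delta$-correct procedure with finite worst-case expected cost $T_0$ on the relevant class. Randomly relabeling the selectors makes it symmetric without increasing $T_0$. Write $N_g=\sum_eN_{e,g}$.

All losses below are binary and can be realized by documents. Take a fair label $Y$. Let block $g$ contain the bits $Y\oplus L_{g,h}$, where the loss vectors $L_g$ are independent of each other and of $Y$. Selector $g$ retains block $g$, and predictor $h$ outputs its $h$-th bit.

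Unless stated otherwise, our instances have $V^*=1/2$ and positive gaps at least $\tau$. On each of them,
$$
\Pr(T<\infty,\ \widehat{\mathcal G}\ne\mathcal G_\star)\le\delta.\tag{13}
$$
To see this, multiply every positive excess of a mean over $1/2$ by $1+\xi$. Then $\mathcal G_\star$ is the only correct output. Probabilities at a finite horizon are continuous in $\xi$. Let $\xi\downarrow0$, and then let the horizon grow.

When $P(E)\ge0.9$ and $Q(E)\le q\le0.1$, the right side of (2) is at least $\frac12\log(1/q)$. We use this together with the Bernoulli divergence bound $6\gamma^2$.

In the first two selector types, all predictors share one loss bit. For $\mathrm{plain}(\gamma)$, its mean is $1/2+\gamma$ on every source. For $\mathrm{hidden}(\gamma)$, its mean is $1/2+\gamma$ on one independently chosen uniform source and $1/2$ elsewhere. The *base instance* has $g^*=\mathrm{plain}(0)$ and the other selectors $\mathrm{plain}(d_i)$.

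**Step 1: the term $WA$.** Keep $g^*=\mathrm{plain}(0)$. Give each other selector an independent draw from $P$ in Proposition 7, with $\gamma=d_i$ and with predictors as columns. For deterministic values use $(K',J)=(K,H)$. For randomized values use two constructions: $(K,1)$ with identical predictors, and $(1,H)$ with identical sources.

The profile is $d$. Replacing one selector's draw by a draw from $Q$ makes it optimal. By (13), excluding that selector is a test as in Proposition 7, with the other selectors simulated internally. Summing over selectors gives $T_0\ge cWK'\log(2J)$. These choices of $(K',J)$ give $T_0\ge cWA$.

**Step 2: the term $Kma^{-2}\log(m/\delta)$.** In the base instance, raise the mean of $g^*$ by $a$ on source $e$. The second selector becomes optimal, so correctness bounds the probability of output $\{g^*\}$ by $\delta$. By (2), $\mathbb EN_{e,g^*}\ge\log(1/\delta)/(12a^2)$. Summing over $e$ settles $m\le2$.

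For $m\ge3$, we have $a=\tau$. Use $k=\lceil m/2\rceil$ selectors $\mathrm{plain}(0)$, another $m-k$ selectors $\mathrm{hidden}(\tau)$, and $\mathrm{plain}(d_i)$ for $i>m$. The profile is $d$. Change one optimal selector $g$ to $\mathrm{hidden}(\tau)$. The $m-k+1$ hidden selectors are now exchangeable. Outputs consisting of the optimal selectors and one hidden selector are disjoint errors in (13). The original optimal set is therefore output with probability at most $\delta/(m-k+1)\le2\delta/m$.

The averaged left side of (2) is at most $6\tau^2\mathbb EN_g/K$. Thus $\mathbb EN_g\ge cK\tau^{-2}\log(m/\delta)$. Sum over the $k$ optimal selectors.

**Step 3: the term $WB\log(m/\delta)$.** First use $k=\lceil m/2\rceil$ selectors $\mathrm{plain}(0)$ and $\mathrm{plain}(d_i)$ for $i>k$. The profile is $d$, and $\sum_{i>k}d_i^{-2}\ge W/2$. Change one suboptimal selector to $\mathrm{plain}(0)$. By symmetry, omitting exactly that one of the $k+1$ optimal selectors has probability at most $\delta/(k+1)$. Applying (2) and summing gives $T_0\ge cW\log(m/\delta)$. This settles $B=1$.

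For deterministic values, define $\mathrm{wide}(\gamma)$ as follows. Predictor $h\le B$ has Bernoulli loss with mean $1/2+\gamma$ on source $h$ and zero loss elsewhere. The remaining predictors copy predictor 1. A *trap* is a wide selector in which one of these $B$ means is lowered to $1/2$, which makes it optimal.

Take one selector $\mathrm{plain}(0)$ and the others $\mathrm{wide}(d_i)$. Apply (2) to each of the $B$ traps of each selector and sum. This gives, on an instance with profile $d$,
$$
T_0\ge cWB\log(1/\delta).\tag{14}
$$
This settles $m\le2$.

For $m\ge3$, put $k=\lfloor(m-1)/2\rfloor\ge m/4$. In the last instance, replace $k$ selectors of gap $\tau$ by $\mathrm{plain}(1/4)$. Write $d_g$ for the gaps of the remaining wide selectors. Their total weight $W'=\sum_gd_g^{-2}$ is at least $\max\{W/2,k\tau^{-2}\}$. Independently turn each into a uniformly chosen trap with probability
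$$
q_g=\frac{k\,d_g^{-2}}{10W'}\le\frac1{10}.
$$
With probability at least $0.9$ there are at most $k$ traps. Such an instance is $d$-separated, because $k$ profile entries were raised from $\tau$ to $1/4$ and at most $k$ were lowered to $\tau$.

Let $P_g$ be this prior conditioned on $g$ being wide and on at most $k$ other traps. Put $n_g=\mathbb E_{P_g}N_g$. Each conditioning event has probability at least $0.81$, so $\sum_gn_g\le2T_0$.

Let $Q_g$ be obtained from $P_g$ by turning $g$ into a uniform trap. Let $E_g$ be the event that the output consists of the $\mathrm{plain}(0)$ selector and all traps other than $g$. Then $P_g(E_g)\ge0.9$, and the averaged divergence in (2) is at most $6d_g^2n_g/B$. Hence
$$
Q_g(E_g)\ge\tfrac13\exp(-7d_g^2n_g/B).
$$
Under the prior, the events that $g$ is a trap and $E_g$ occurs are disjoint errors. Jensen's inequality gives
$$
\delta\ge0.03k\sum_g\frac{d_g^{-2}}{W'}\exp\Big(-\frac{7d_g^2n_g}B\Big)\ge0.03k\exp\Big(-\frac{14T_0}{BW'}\Big).
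$$
Together with (14), this proves $T_0\ge cWB\log(m/\delta)$. This prior is the only place where we charge cost to profiles other than $d$.

**Step 4: the term $W\,\mathrm{Ent}$.** We follow Aronow et al. (2026) and Yao et al. (2026). In the base instance, put $x_g=\Delta_g^2\mathbb EN_g$ for $g\ne g^*$. Changing $g$ to $\mathrm{plain}(0)$ in (2) gives $x_g\ge1/6$. In each occupied scale $j$, choose $g_j$ with the smallest value $x_j=x_{g_j}$, and write $\gamma_j$ for its gap.

Fix $z\ge1$ such that $Z=\{j:x_j\le z\}$ is nonempty, and let $s=\min Z$. For $j\in Z$, define
$$
I_j=\big(\gamma_j^{-2}/300,\ 10z\gamma_j^{-2}\big],\qquad E_j=\{T<\infty,\ \widehat{\mathcal G}=\{g^*\},\ N_{g_j}\in I_j\}.
$$
The count exceeds $I_j$ with probability at most $0.1$. The first $\lfloor\gamma_j^{-2}/300\rfloor$ observations of $g_j$ are within total variation $0.1$ of observations of $\mathrm{plain}(0)$. Output $\{g^*\}$ with a count below $I_j$ thus has probability at most $\delta+0.1$. It follows that $\Pr(E_j)\ge1/2$.

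Form $Q_j$ by changing $g_j$ to $\mathrm{plain}(0)$ and, if $j\ne s$, changing $g_s$ to $\mathrm{plain}(\gamma_j)$. The left side of (2) is at most $12z$, so $Q_j(E_j)\ge\mathrm e^{-24z}/4$. The instance $Q_j$ is $Q_s$ with the labels $g_j$ and $g_s$ exchanged. By symmetry,
$$
Q_s\big(T<\infty,\ \widehat{\mathcal G}=\{g^*\},\ N_{g_s}\in I_j\big)\ge\mathrm e^{-24z}/4.
$$
Each integer lies in at most $1+\log_4(12000z)\le8z$ of the intervals. Since $\{g^*\}$ is incorrect under $Q_s$, we get $|Z|\le32z\delta\mathrm e^{24z}\le\mathrm e^{26z}$.

Consequently $\sum_j\exp(-27\lceil x_j\rceil)\le\sum_{z=1}^\infty\mathrm e^{-z}<1$. Gibbs' inequality yields
$$
\mathrm{Ent}\le27\sum_j\alpha_j\lceil x_j\rceil\le162\sum_j\alpha_jx_j\le162\,T_0/W.
$$
Each of the four terms of $\Phi(d)$ is therefore at most $CT_0$. □

### B.4 Proof of Corollary 5

For $K=1$, we have $A=1+\log H$ and $B=1$. Since $ma^{-2}\le2W$, Theorem 3 gives the first claim. Gibbs' inequality with weights $1/[(j+1)(j+2)]$ gives $W\,\mathrm{Ent}\le C\sum_id_i^{-2}\log\log(4/d_i)$. Finally, $m\le G$ and $a^{-2}\log(1+\log(a/\tau))\le\tau^{-2}$. The last quantity is covered by the term of an optimal selector in (1). □

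### B.5 Proof of Theorem 8

**Upper bounds.** Estimates with uniform error at most $\tau/4$ make $\{g:\widehat V(g)\le\min\widehat V+\tau/2\}$ a correct output.

For deterministic values, apply Lemma 9 to all $GH$ pairs with accuracy $\tau/8$ and $y=\log(2/\delta)$. Then draw $C\tau^{-2}\log(GH/\delta)$ new documents from each source. A union bound over the $GH$ selected entries makes all their empirical means accurate to $\tau/8$, except with probability $\delta/2$. Minimize these means over $h$.

For randomized values with $G\le K$, use Lemma 10 with $s=G$, $\varepsilon=\tau/4$, and $x=y=\log(2G/\delta)$. If $G>K$, estimate all $KGH\le G^2H$ risks to accuracy $\tau/4$ by equal sampling. This takes $CK\tau^{-2}\log(GH/\delta)$ documents and changes each value by at most $\tau/4$.

**Lower bounds.** Make the selectors' loss vectors independent within each document. Use one selector $\mathrm{plain}(0)$, and take the others to be $\mathrm{plain}(\tau)$ unless specified. Inequality (13) still holds, and (2) now counts documents from each source. Four constructions give the required terms.

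1. The first argument in Step 2 gives $cK\tau^{-2}\log(1/\delta)$.
2. Make all other selectors $\mathrm{hidden}(\tau)$ and treat them as columns. Accept when the output is the $\mathrm{plain}(0)$ selector alone. Proposition 7 with $(K',J)=(K,G-1)$ gives $cK\tau^{-2}\log G$.
3. For deterministic values, apply Proposition 7 with $(K',J)=(K,H)$ to one selector. This gives $cK\tau^{-2}\log(2H)$.
4. For each $e\le\min\{G-1,K\}$, give a separate selector $H$ independent Bernoulli losses of mean $1/2+\tau$ on source $e$ and zero losses elsewhere. Lowering one of these means to $1/2$ makes it optimal. All other observations can be simulated, so Proposition 7 with $(K',J)=(1,H)$ requires $c\tau^{-2}\log(2H)$ expected documents from source $e$. Summing gives $c\tau^{-2}\min\{G,K\}\log(2H)$.

The largest applicable bound is at least a constant times their sum. □
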